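# What does left preference cost in RML? Finite traces without intersection or variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** RML is a specification language for runtime verification. Its trace calculus is made deterministic by giving priority to the left operand of union, concatenation and shuffle. Ancona, Ferrando and Mascardi proposed a compositional interpretation of these operators on sets of traces. We study how far such an interpretation can be made effective, for contractive terms over finitely many events with no intersection and no variables.

With the ordinary operators, one can decide in polynomial time whether such a term accepts a finite trace. We show that with left preference the question is undecidable. There is even a single term for which the prefixes of accepted finite traces form an undecidable set, and equality of the semantics of two terms is not recursively enumerable. Both shuffle and general concatenation are needed for the undecidability of the finite trace question. Without shuffle it stays polynomial. With shuffle, but with concatenation restricted to prefixing, it is decidable, and it is hyper-Ackermann-complete when the set of events is part of the input.

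## 1 Introduction

In runtime verification, a monitor reads the events produced by a running system and compares them with a specification. RML [7] is a language for writing such specifications. It is compiled into a calculus of recursive terms with union, concatenation, shuffle, intersection and a binder for data variables. To spare monitors from backtracking, union, concatenation and shuffle offer an event to their right operand only when the left one refuses it.

Ancona, Ferrando and Mascardi [3] observe that this *left preference* changes the meaning of the operators, and they propose operations on sets of traces to describe the new meaning. One would like to go further and use a compositional semantics to analyse specifications before running them. Two basic questions are whether two specifications are equal, and whether a specification can be satisfied by any terminating run.

With intersection, undecidability is to be expected, because two stacks can inspect the same trace. We therefore leave out intersection, and variables as well. In the remaining fragment there is no synchronisation and no shared data, and each event is consumed by exactly one component.

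Under the ordinary, nondeterministic reading of the operators [2], the second question is then easy. A union has a finite trace iff one operand has, and a concatenation or shuffle has one iff both operands have. A least fixed point with one bit per subterm gives the answer. Left preference breaks this argument: if $A=a\cdot A\vee\epsilon$, then $A$ and $a$ have finite traces, whereas $A\cdot a$ and $A\mid a$ have none.

We show that no computable information can replace that bit, and we find the cost of each operator separately.

| Operators besides union | Existence of a finite trace | Shortest finite trace |
|---|---|---|
| concatenation | polynomial time | at most exponential |
| prefixing and shuffle | $\mathbf F_{\omega^\omega}$-complete (events part of the input) | hyper-Ackermannian bound, but no multiply recursive one |
| concatenation and shuffle | undecidable, even for a fixed set of events | no computable bound |

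The first row is routine, and the other two are our contribution. All proofs work directly with the transition system of [3] and do not use its denotational equations. The lower bounds therefore apply to any semantics that agrees with that transition system.

Section 2 collects the combinatorial tools and Section 3 recalls the calculus. Section 4 proves the results, Section 5 discusses related work, and Section 6 lists open questions.

## 2 Technical background

**Traces:** Throughout, $\mathcal E$ is a finite set of $k\ge1$ events and $\lambda$ is the empty word. We write $w\sqsubseteq u$ if $w$ is a scattered subword of $u$. We write
$$w\preceq a_1\cdots a_r \quad\text{iff}\quad w\in a_1^*\cdots a_r^* .$$
The relation $\preceq$ is a quasi-order that contains $\sqsubseteq$ and is compatible with concatenation. If $w\preceq u_1u_2$, then $w=w_1w_2$ with $w_i\preceq u_i$. If no two adjacent letters of $w$ are equal, then $w\preceq u$ implies $w\sqsubseteq u$.

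**Templates:** A *template* of length $\ell\geq 0$ is a sequence $I=(R_1,\dots,R_\ell)$ of nonempty subsets of $\mathcal E$. We write $u\in I$ for $u\in R_1^*\cdots R_\ell^*$; this language is downward closed for $\preceq$. The *rank* $\rho(I)\in\mathbb N^k$ lists how many of the $R_i$ have size $k,k-1,\dots,1$. Tuples are always compared lexicographically.

**Proposition 2.1.** Let $I$ have length $\ell$, and let $w\in I$. There is a set $\mathrm{cut}(I,w)$ of at most $\ell$ templates, each of length at most $\ell+|w|$ and of rank less than $\rho(I)$, such that every $u\in I$ with $w\not\preceq u$ belongs to one of them.

*Proof.* Fix a factorisation $w=w_1\cdots w_\ell$ with $w_i\in R_i^*$. For each nonempty $w_i=a_1\cdots a_r$, form a template by replacing $R_i$ with $R_i\setminus\{a_1\},\dots,R_i\setminus\{a_r\}$ and omitting empty sets. These templates satisfy the bounds on length and rank.

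Let $u=u_1\cdots u_\ell$ with $u_i\in R_i^*$ and $w\not\preceq u$. Then $w_i\not\preceq u_i$ for some $i$, and this $w_i=a_1\cdots a_r$ is nonempty. Remove from $u_i$ the longest prefix without $a_1$, then from the remainder the longest prefix without $a_2$, and so on. If anything remained after $r$ stages, the stages would have stopped at occurrences of $a_1,\dots,a_r$ in nondecreasing positions, giving $w_i\preceq u_i$. So nothing remains, and $u$ belongs to the template formed for $i$. ∎

**Fast-growing functions:** We follow [13, 14]. The Hardy functions are defined by $H^0(x)=x$, $H^{\alpha+1}(x)=H^\alpha(x+1)$, and $H^\alpha(x)=H^{\alpha(x)}(x)$ for limit $\alpha$. The fundamental sequences are the standard ones, with $\omega(x)=x+1$. Hence $H^{\alpha+\omega}(x)=H^\alpha(2x+1)$. The fast-growing functions are $F_\alpha=H^{\omega^\alpha}$.

The norm $\|\alpha\|$ is the largest coefficient in the hereditary Cantor normal form of $\alpha$. We use the following fact [13, §3.2]:
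$$\beta\le\alpha\ \text{ and }\ \|\beta\|\le x\quad\Longrightarrow\quad H^\beta(x)\le H^\alpha(x).\tag{1}$$

The hyper-Ackermannian class $\mathbf F_{\omega^\omega}$ consists of the problems decidable in time $F_{\omega^\omega}(p(n))$ for some multiply recursive $p$. Completeness refers to multiply recursive reductions. The class is unaffected by nondeterminism and by elementary overheads in running time, and it contains problems that are not multiply recursive [14, §§2, 4, 5].

**Proposition 2.2.** Let $1\le d\le\kappa$. Let $\mathcal M_0>\dots>\mathcal M_m=\emptyset$ be finite multisets over $\mathbb N^d$, decreasing in the multiset order. Suppose that both the cardinality of $\mathcal M_i$ and all entries of its tuples are at most $\kappa(i+1)^4$. Then
$$m\le F_{\omega^d}(100\kappa)\le F_{\omega^\omega}(100\kappa).$$

*Proof.* Identify tuples with ordinals below $\omega^d$. Let $\alpha_i<\omega^{\omega^d}$ be the sum, in nonincreasing order, of $\omega^{1+\tau}$ over $\tau\in\mathcal M_i$. The $\alpha_i$ decrease strictly and are not successors, so $\alpha_{i+1}+\omega\le\alpha_i$.

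Put $x_0=100\kappa$ and $x_{i+1}=2x_i+1$. Since $(i+2)^4\le81\cdot2^i$, we have
$$\|\alpha_{i+1}+\omega\|\le\kappa(i+2)^4+1\le x_i .$$
By (1), $H^{\alpha_{i+1}}(x_{i+1})=H^{\alpha_{i+1}+\omega}(x_i)\le H^{\alpha_i}(x_i)$. Thus $m\le x_m\le H^{\alpha_0}(x_0)$. Since $\|\alpha_0\|\le x_0$ and $d\le x_0$, two more applications of (1) finish the proof. ∎

**Lossy channel systems:** Such a system is a finite automaton with states $q_{\rm in}$ and $q_{\rm fin}$, whose transitions write ($!a$) or read ($?a$) messages $a\in M$ on one FIFO channel. Any message may be lost at any time.

A path is *executable* if there is a strictly increasing map sending each of its read positions to an earlier position that writes the same message. This says precisely that the path can be run from the empty channel, with the unmatched messages lost. Deciding whether there is an executable path from $q_{\rm in}$ to $q_{\rm fin}$ is $\mathbf F_{\omega^\omega}$-hard [6; 14, §6].

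## 3 The RML trace calculus

**Syntax.** We consider the terms
$$t::=\epsilon\ \ \big|\ \ B\ \ \big|\ \ t\cdot t\ \ \big|\ \ t\vee t\ \ \big|\ \ (t\mid t),$$
where a variable-free event type pattern is represented by the set $B\subseteq\mathcal E$ of events that match it. We write $e$ for $\{e\}$. Terms may be cyclic, and are given by finitely many equations. The *size* of a term is its number of distinct subterms.

*Nullability* is defined inductively: $\epsilon$ is nullable, a union is nullable if one operand is, and a concatenation or shuffle is nullable if both are. A term is *contractive* if each of its cycles passes through the right operand of a concatenation whose left operand is not nullable. The RML compiler enforces this condition.

**Definition 3.1.** A *plain* term is a contractive term of the grammar above. It is *sequential* if it contains no shuffle. It is *parallel* if each of its concatenations is a *prefixing* $B\cdot t$.

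**Semantics.** On plain terms all substitutions are empty, and the transition system of [3] is a partial function $t\mapsto t/e$. If $t/e$ is defined, $t$ *can consume* $e$; otherwise $t$ *refuses* $e$. The term $\epsilon$ refuses everything, and $B/e=\epsilon$ is defined iff $e\in B$. The other cases are as follows.

| $t$ | $t/e$ if $t_1$ can consume $e$ | $t/e$ if $t_1$ refuses $e$ and $t_2$ can consume it |
|---|---|---|
| $t_1\vee t_2$ | $t_1/e$ | $t_2/e$ |
| $t_1\mid t_2$ | $(t_1/e)\mid t_2$ | $t_1\mid(t_2/e)$ |
| $t_1\cdot t_2$ | $(t_1/e)\cdot t_2$ | $t_2/e$, provided $t_1$ is nullable |

In all remaining cases $t$ refuses $e$. Contractivity makes this recursion terminate. We identify $\epsilon\cdot t$ with $t$, since they have the same nullability and the same transitions.

Extend $t/u$ to words $u$, and let $\mathrm{Fin}(t)$ be the set of $u$ such that $t/u$ is defined and nullable. The run on such a word is *accepting*. The semantics $[\![t]\!]$ of [3] consists of $\mathrm{Fin}(t)$ together with the infinite traces all of whose finite prefixes $t$ can consume.

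### 3.1 Terms as filters

To *offer* a word to $t$ is to present its events in order. An event that the current term can consume is consumed. Any other event is *passed*, and leaves the term unchanged. The next lemma is immediate from the rules.

**Lemma 3.2.**

1. Offering $u$ to $t_1\mid t_2$ amounts to offering $u$ to $t_1$, and offering to $t_2$ the word passed by $t_1$.
2. If offering $u$ to $t$ ends in a nullable term, then the consumed events form a word of $\mathrm{Fin}(t)$.

### 3.2 Cells and forbidden events

An occurrence of a subterm is *exposed* if it is reached from the root through operands of shuffles and left operands of concatenations other than prefixings. The minimal exposed subterms are the *cells*, which are ordered from left to right. We will use three consequences of the rules without further comment.

- If an exposed subterm can consume $e$, so can the whole term.
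- Every exposed subterm of a nullable term is nullable.
- When a cell consumes an event, all cells to its left refuse that event.

Define
$$\Omega=\mathcal E\cdot\Omega,\qquad [B]=B\cdot\Omega,\qquad\langle B\rangle=B\cdot\Omega\vee\epsilon .$$
Inside these brackets, commas denote unions of sets. A term *forbids* $e$ if consuming $e$ turns it into $\Omega$.

An exposed $\Omega$ never becomes nullable. Nor can it be discarded, because a concatenation discards only a nullable left operand. Hence, in an accepting run, no subterm ever consumes an event that it forbids.

## 4 The cost of left preference

We treat sequential, parallel and general plain terms in turn, and collect the results in Theorem 4.9.

### 4.1 Concatenation without shuffle

**Lemma 4.1.** From a sequential term $t$ one can build in polynomial time a pushdown automaton for $\mathrm{Fin}(t)$.

*Proof.* First compute which subterms are nullable and which events each refuses. Represent a left-nested concatenation $(\cdots(t_0\cdot t_1)\cdots)\cdot t_r$ of subterms by a stack with $t_0$ on top. The automaton keeps the current event $e$ in its control state and inspects the top symbol $X$.

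If $X$ refuses $e$, the automaton pops it when it is nullable and rejects otherwise. If $X$ can consume $e$, there are three cases. A union is replaced by its first operand that can consume $e$. A concatenation $Y\cdot Z$ is replaced by $Y$ above $Z$. A pattern is popped, which completes the processing of $e$.

The automaton rejects if the stack empties while an event is pending. At the end of the input it accepts iff all remaining symbols are nullable. These moves carry out exactly the rules of Section 3. ∎

### 4.2 Shuffle with prefixing: the lower bound

A cell decides when the cells to its right may consume an event, but it never learns whether they did. This is enough to simulate a lossy channel backwards. A read creates a request for a message. A write lets that message through for a while, and an unused opportunity corresponds to a loss.

**Lemma 4.2.** From a lossy channel system one can build in polynomial time a parallel term $t$ such that $\mathrm{Fin}(t)\ne\emptyset$ iff there is an executable path from $q_{\rm in}$ to $q_{\rm fin}$.

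*Proof.* The events are the messages, the transitions, and three new events $\#$, $\mathit{park}$ and $\mathit{resume}$. Define
$$\begin{aligned}
C_q&=\bigvee_{\delta=(q',?a,q)}\delta\cdot(C_{q'}\mid P_a)\ \vee\bigvee_{\delta=(q',!a,q)}\delta\cdot O_\delta\ \vee\ [M,\#],\\
O_\delta&=\delta\cdot O'_\delta\vee[M\setminus\{a\},\#],\qquad O'_\delta=\delta\cdot C_{q'}\vee[M]\qquad\text{for }\delta=(q',!a,q),\\
P_a&=a\cdot(\#\cdot\langle\#\rangle)\vee\mathit{park}\cdot(\mathit{resume}\cdot P_a),
\end{aligned}$$
with an additional summand $\epsilon$ in $C_{q_{\rm in}}$. Let $t=C_{q_{\rm fin}}$. Every reachable term consists of a controller cell followed by *requests*, which are the cells descending from the terms $P_a$. Newer requests lie to the left of older ones.

Consider an accepting run. The controller follows a path backwards from $q_{\rm fin}$ to $q_{\rm in}$. Each request consumes its message $a$ and later $\#$. It can receive $a$ only while the controller is in some $O_\delta$ where $\delta$ writes $a$. This assigns to every read a write of the same message, traversed later.

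Once a request has consumed its message, it can consume $\#$ forever. So all older requests must already have received their $\#$. Messages are therefore consumed in the order in which the requests were created, with a $\#$ passing the controller between any two of them. Since $O_\delta$ forbids $\#$, the assignment is strictly increasing. Read forwards, the path is executable.

Conversely, traverse an executable path backwards. Use the event $\delta$ for a read and $\delta\delta\delta$ for an unmatched write. A matched write of $a$ corresponds to the oldest unserved request. If there are $h$ newer requests, use
$$\delta\ \ \mathit{park}^h\ \ a\ \ \mathit{resume}^h\ \ \delta\ \ \#\ \ \delta .$$
The newer requests refuse $a$ while parked, and they refuse $\#$ because they are unserved. So both events reach the intended request. At the end all cells are nullable. ∎

### 4.3 Shuffle with prefixing: the upper bound

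We analyse a run from right to left. Each operand receives the word that the operands on its right need, and inserts its own events into it. This turns a run into a derivation tree whose size we can bound.

Fix a parallel term $t$ of size $n$. Let $\mathcal N_0$ consist of $\epsilon$ and the subterms of $t$, and let
$$\mathcal N=\mathcal N_0\cup\{X/e : X\in\mathcal N_0\text{ can consume }e\}.$$
Then $|\mathcal N|\le\kappa:=(n+1)(k+1)$. By induction on the computation of $X/e$, every element of $\mathcal N$ either is a shuffle of two elements of $\mathcal N$, or lies in $\mathcal N_0$ and is not a shuffle.

**Definition 4.3.** Triples $(X,w,u)$ with $X\in\mathcal N$ are derived by the following rules. We call $w$ the *demand* and $u$ the *supply*.

- (stop) $(X,w,w)$ holds if $X$ is nullable and refuses every event of $w$.
- (step) $(X,\,w_0w,\,w_0eu)$ follows from $(X/e,w,u)$, if $X\in\mathcal N_0$ refuses every event of $w_0$.
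- (split) $(Y\mid Z,\,w,\,u)$ follows from a *first* premise $(Z,w,v)$ and a *second* premise $(Y,v,u)$.

We write $(X_\nu,w_\nu,u_\nu)$ for the triple at a node $\nu$ of a derivation. By induction, $w_\nu\sqsubseteq u_\nu$, and $|u_\nu|-|w_\nu|$ is the number of (step) nodes in the subtree of $\nu$. Moreover, the supply of a node is a subword of the supply of its parent.

**Lemma 4.4.** The triple $(X,w,u)$ is derivable iff $X$, when offered $u$, passes $w$ and ends in a nullable term. In particular, $(t,\lambda,u)$ is derivable iff $u\in\mathrm{Fin}(t)$.

*Proof.* Each rule is sound; for (split) this is Lemma 3.2(1). For the converse, use induction on $|u|$ and then on the number of cells of $X$, which is finite by contractivity. If $X$ is a shuffle, apply (split). Otherwise $X\in\mathcal N_0$. Then apply (step) at the first consumed event, or (stop) if there is none. ∎

**Lemma 4.5.** Take a derivation with the fewest nodes among all those whose root has the form $(t,\lambda,u)$. If $\mu$ is a proper descendant of $\nu$ and $X_\mu=X_\nu$, then $w_\nu\not\preceq w_\mu$.

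*Proof.* We first note a monotonicity property:

(∗) If $(X,w,u)$ has a derivation and $w'\preceq w$, then some $(X,w',u')$ with $u'\preceq u$ has a derivation with the same number of nodes.

This follows by induction. For (stop), $w'$ uses only events of $w$. For (step), factor the new demand into a part below $w_0$ and a part below the demand of the premise. For (split), apply the induction hypothesis to the first premise and then to the second.

Call a node $(X,w,u)$ *reducible* if some $(X,w,u')$ with $u'\preceq u$ has a derivation smaller than the subtree of that node. Suppose $w_\nu\preceq w_\mu$. Applying (∗) to the subtree of $\mu$ shows that $\nu$ is reducible, because $u_\mu\sqsubseteq u_\nu$.

The parent of a reducible node is reducible. This is immediate for the premise of (step) and for the second premise of (split). For the first premise of (split), use (∗) to adjust the second. So the root is reducible, which contradicts minimality. ∎

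Lemma 4.5 constrains the demands along each branch. The usual length bounds for Higman's lemma do not apply directly, however, because the demand of a second premise contains all the events inserted by the first.

The next proof handles this as follows. If the term of the second premise has already occurred on the branch, Lemma 4.5 confines the whole subtree of the *first* premise to a template of smaller rank. If it has not, the second premise uses up one of the finitely many terms.

**Lemma 4.6.** If $\mathrm{Fin}(t)\neq\emptyset$, then it contains a word of length at most $F_{\omega^{2k+1}}(100\kappa)$.

*Proof.* Take a derivation as in Lemma 4.5, with $m$ nodes. The supply of its root has length at most $m$, so it suffices to bound $m$.

*Annotation.* We give each node $\nu$ a template $I_\nu$ and a finite set $D_\nu$ of pairs (term, template), such that:

- (a) $u_\nu\in I_\nu$;
- (b) for each $\mu$ in the subtree of $\nu$, including $\nu$, there is $(X_\mu,J)\in D_\nu$ with $w_\mu\in J$.

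Given $I_\nu$, define
$$S_\nu=\{X_\mu:\ \mu\text{ is }\nu\text{ or an ancestor of }\nu,\ w_\mu\in I_\nu\},\qquad g(\nu)=\big(\rho(I_\nu),\ |\mathcal N|-|S_\nu|\big).$$
By (a), $X_\nu\in S_\nu$. A child $\mu$ of $\nu$ that keeps the template $I_\nu$ satisfies (a) and has $S_\mu=S_\nu\cup\{X_\mu\}$. Hence $g(\mu)\le g(\nu)$, and the inequality is strict if $X_\mu\notin S_\nu$.

The root receives the template $(\mathcal E)$ and the set $D^0=\{(X,(\mathcal E)):X\in\mathcal N\}$.

Suppose $\nu$ is annotated. Choose $(X_\nu,J)\in D_\nu$ with $w_\nu\in J$. Obtain $D'$ from $D_\nu$ by replacing this pair with the pairs $(X_\nu,J')$ for $J'\in\mathrm{cut}(J,w_\nu)$. By Lemma 4.5 and Proposition 2.1, $D'$ satisfies (b) for each child of $\nu$. So does $D^0$, trivially.

The child of a (step) node receives $(I_\nu,D')$. At a (split) node with first child $\nu_1$ and second child $\nu_2$, there are two cases.

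- If $X_{\nu_2}\notin S_\nu$, give $(I_\nu,D')$ to $\nu_1$ and $(I_\nu,D^0)$ to $\nu_2$.
- Otherwise, let $\mu$ witness $X_{\nu_2}\in S_\nu$. The word $u_{\nu_1}=w_{\nu_2}$ belongs to $I_\nu$, and $w_\mu\not\preceq w_{\nu_2}$ by Lemma 4.5. So $u_{\nu_1}\in I'$ for some $I'\in\mathrm{cut}(I_\nu,w_\mu)$. Give $(I',D^0)$ to $\nu_1$ and $(I_\nu,D')$ to $\nu_2$.

In all cases, $g$ does not increase at the child receiving $D'$, and it strictly decreases at a child receiving $D^0$.

*Descent.* The *weight* of $\nu$ is the multiset of tuples $(g(\nu),\rho(J))\in\mathbb N^{2k+1}$, one for each $(X,J)\in D_\nu$. Let $\tau$ be the tuple of the pair chosen at $\nu$. In the children, the other pairs of $D_\nu$ are inherited at most once, and their tuples do not increase. All remaining tuples are less than $\tau$. Thus the combined weight of the children is less than the weight of $\nu$. This also holds at a leaf.

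List the nodes as $\nu_0,\dots,\nu_{m-1}$ in preorder, with first premises before second ones. Put $\Phi_0=\{\nu_0\}$, and obtain $\Phi_{i+1}$ from $\Phi_i$ by replacing $\nu_i$ with its children. If $\mathcal M_i$ is the combined weight of $\Phi_i$, then $\mathcal M_0>\dots>\mathcal M_m=\emptyset$.

*Sizes.* We have $|w_{\nu_i}|\le i$ by induction. Indeed, the demand of a first or only child is no longer than that of its parent. The demand of a second child exceeds that of its parent by at most the number of nodes in the first subtree, and these nodes lie between the two in the list.

Passing from $\Phi_i$ to $\Phi_{i+1}$ therefore cuts templates only with words of length at most $i$. By Proposition 2.1 and induction, all templates attached to nodes of $\Phi_i$ have length at most $(i+1)^2$. Likewise, each of their sets $D_\nu$ has at most $\kappa+i(i+1)^2\le\kappa(i+1)^3$ elements. Finally, $|\Phi_i|\le i+1$. Proposition 2.2 now applies with $d=2k+1\le\kappa$. ∎

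### 4.4 Concatenation and shuffle together

General concatenation provides a new kind of test. In an accepting run, an event $m$ can get past $t\cdot\langle m\rangle$ only while $t$ is *not* nullable. A cell further right that must consume $m$ thus certifies that some component of $t$ is at work.

We use this test to let a recursive call return a word to its caller. The caller may read spurious letters but cannot miss any. Comparing two words in both directions will then rule out the spurious letters.

**The problem to be simulated:** A *correspondence system* consists of finitely many pairs $(u_i,v_i)$ of words over an alphabet $A$, and a complete deterministic finite automaton over the indices $i$. The automaton has initial state $s_0$ and transitions $s\mapsto s.i$. A *solution* is an index word $i_1\cdots i_n$ accepted by the automaton such that
$$u_{i_n}\cdots u_{i_1}=v_{i_n}\cdots v_{i_1}.$$
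The next lemma is a variant of the textbook reduction to Post's correspondence problem.

**Lemma 4.7.** There is a correspondence system for which the set of prefixes of solutions is $\Sigma^0_1$-complete.

*Proof.* Simulating a universal machine gives a finite string rewriting system over an alphabet $\Gamma$, and a word $f$, such that $\{w:w\to^*f\}$ is $\Sigma^0_1$-complete [12]. Let $A=\Gamma\cup\{\diamond\}$. Take *loading* pairs $(\lambda,a)$ and *copying* pairs $(a,a)$ for $a\in A$, a pair $(l,r)$ for each rule $l\to r$, and a final pair $(f\diamond,\lambda)$.

The automaton accepts the index words that load some $w\diamond$ with $w\in\Gamma^*$, continue with any number of blocks, and end with the final pair. A block copies letters of $\Gamma$, uses one rule, copies more letters of $\Gamma$, and copies $\diamond$. For such an index word, the two components spell
$$w_1\diamond\cdots\diamond w_h\diamond f\diamond\qquad\text{and}\qquad w\diamond w'_1\diamond\cdots\diamond w'_h\diamond,$$
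where $w_j\to w'_j$. They can be made equal iff $w\to^*f$. Reverse both words of every pair to obtain the order used in our definition. Then the index word loading $w\diamond$ is a prefix of a solution iff $w\to^*f$. ∎

**A transducer:** Fix a correspondence system. Let $M=A\cup A'\cup\{\#\}$, where $A'$ is a primed copy of $A$. Define morphisms $\pi,\pi':M^*\to A^*$ as follows: $\pi$ keeps only the letters of $A$, and $\pi'$ keeps only those of $A'$ and removes their primes. Let $d_i$ be $u_i$ followed by the primed copy of $v_i$, with $\#$ inserted after every letter. Thus $\pi(d_i)=u_i$ and $\pi'(d_i)=v_i$.

The transducer has a state $\bot$ with no transitions. Its other states are the pairs $(r,r')$, where $r$ is a suffix of some $v_i$ and $r'$ is a suffix of some $u_i$. From $(r,r')$ it moves as follows.

- On $\#$, it stays and writes nothing.
- On $a\in A$, if $r=ar_1$ it moves to $(r_1,r')$ and writes nothing. If $r=\lambda$ it stays and writes $a\#$. Otherwise it has no move.
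- On $a'\in A'$, it treats $r'$ in the same way, writing $a'\#$ if $r'=\lambda$.

Every run from $(r,r')$ that reads $x$ and writes $y$ satisfies
$$\pi(x)\sqsubseteq r\,\pi(y),\qquad\pi'(x)\sqsubseteq r'\pi'(y).\tag{2}$$
If $\pi(x)$ begins with $r$ and $\pi'(x)$ begins with $r'$, then the run on $x$ exists and both relations are equalities.

**The term:** The events are:

- three disjoint copies $M^0,M^1,M^\downarrow$ of $M$, where $a^c$ is the copy of $a$ in $M^c$;
- an event $o_a$ for each $a\in M$, and the indices $i$;
- $m_0,m_1,z_0,z_1,\mathit{start},\mathit{stop},\mathit{park},\mathit{resume},\mathit{last}$.

Below, $p\in\{0,1\}$, $\bar p=1-p$ and $c\in\{\bar p,\downarrow\}$. Also, $q$ is a state of the transducer and $s$ is a state of the automaton. For a word $y$, the term $\mathit{Wr}^p_y$ is the shuffle, from left to right, of the terms $\mathit{Wr}^p_a$ for the letters $a$ of $y$. It is omitted if $y=\lambda$. The same convention applies to $\mathit{Src}^p_y$.

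$$\begin{aligned}
\mathit{Wr}^p_a&=a^p\cdot\langle m_{\bar p}\rangle\ \vee\ \langle M^p,z_p\rangle\\
\mathit{Src}^p_a&=a^\downarrow\ \vee\ \langle M^\downarrow,z_p\rangle\\
\mathit{Rd}^{p,c}_{q,a}&=\bigvee_{q\xrightarrow{b/y}q'}o_b\cdot(\mathit{Wr}^p_y\mid \mathit{Rd}^{p,c}_{q',b})\ \vee\ \mathit{stop}\cdot\langle M^c\rangle\ \vee\ [M^c\setminus\{a^c\},m_{\bar p}]\\
\mathit{Sl}^p_q&=\mathit{start}\cdot \mathit{Rd}^{p,\bar p}_{q,\#}\ \vee\ \mathit{park}\cdot(\mathit{resume}\cdot \mathit{Sl}^p_q\vee\epsilon)\ \vee\ \epsilon\\
\mathit{Mk}_p&=m_p\cdot\langle m_p\rangle\ \vee\ \langle z_p\rangle\\
\mathit{Cl}_p&=z_p\cdot\langle m_{\bar p},M^\downarrow\rangle\ \vee\ \langle z_{\bar p}\rangle\\
\mathit{Lev}_p(t)&=\big((t\cdot\langle m_p\rangle)\mid \mathit{Mk}_p\big)\cdot \mathit{Cl}_p\\
\mathit{Gen}^p_s&=\bigvee_i i\cdot \mathit{Lev}_p\big(\mathit{Sl}^p_{(v_i,u_i)}\mid \mathit{Gen}^{\bar p}_{s.i}\mid \mathit{Src}^p_{d_i}\big)\ \vee\ \mathit{last}\cdot \mathit{Lev}_p\big(\mathit{Rd}^{p,\downarrow}_{(\lambda,\lambda),\#}\big)\ \vee\ \langle M^\downarrow,z_{\bar p}\rangle\\
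T&=\mathit{Lev}_0\big(\mathit{Sl}^0_\bot\mid \mathit{Gen}^1_{s_0}\big)\cdot z_1
\end{aligned}$$

The summand beginning with $\mathit{last}$ is present only when $s$ is accepting, and $\mathit{Lev}_p$ is just an abbreviation. There are finitely many equations, and every cycle passes through a prefixing. So $T$ is a plain term.

**The shape of a run:** The instances of $\mathit{Lev}$ are nested *levels*, numbered $0,1,\dots$ from the outside. Level $j$ has $p=j\bmod 2$, and we read $j$ modulo 2 in $m_j$, $z_j$, $M^j$ and $a^j$. The level created by $\mathit{last}$ is the *bottom*.

Level $j$ is *open* from its creation until its term $\mathit{Cl}$ consumes $z_j$. It is then *closed*, and is replaced by its *remnant* $\langle m_{j-1},M^\downarrow\rangle$.

The argument $t$ of an open level is its *body*. As long as no forbidden event has been consumed, the body has the form
$$\text{writers}\ \mid\ \text{reader}\ \mid\ \text{inner part}\ \mid\ \text{sources}.$$
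The inner part is a generator $\mathit{Gen}$, the next open level, or the remnant of that level. The bottom has no inner part and no sources.

A writer $\mathit{Wr}$, source $\mathit{Src}$ or marker $\mathit{Mk}$ *fires* when it takes its first summand. A reader is first *asleep* (in $\mathit{Sl}$, or parked), then *active* (in $\mathit{Rd}$), and then *stopped*. The bottom reader is active from its creation. In $\mathit{Rd}^{p,c}_{q,a}$ we call $a$ the *window*, since $a^c$ is the only event of $M^c$ that this cell refuses.

Inside a level, active readers are the only cells that are not nullable. The right operands $\langle m_p\rangle$ and $\mathit{Cl}_p$ are nullable too. So a body is non-nullable exactly when it contains an active reader at some depth.

**Lemma 4.8.** An index word is a prefix of a word in $\mathrm{Fin}(T)$ iff it is a prefix of a solution.

*Proof.* We show that the index events of any accepting run form a solution (*soundness*), and that every solution is a prefix of an accepted finite trace (*completeness*).

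**Soundness.** Fix an accepting run.

*Step 1: every level is closed, and this happens after its marker, writers and sources have fired and after the next level, if any, has been closed.*

The last event of the run is $z_1$, consumed by the right operand of $T$. At that moment the left operand is nullable and refuses $z_1$. A nullable open level can consume both $z_0$ and $z_1$, because $\mathit{Cl}$ can. So level 0 has been closed.

Whenever a level $j$ is closed, the left operand of its $\mathit{Cl}$ is nullable and refuses $z_j$. An unfired marker, writer or source of that level could consume $z_j$. So could an inner part that is a generator or a nullable open level. Hence all these cells have fired and, unless $j$ is the bottom, level $j+1$ has been created and closed. Step 1 follows by induction on $j$.

The run is finite, so there is a bottom level, say $n+1$. Only generators consume index events. These events therefore form a word $i_1\cdots i_n$ accepted by the automaton. For $0\le j\le n+1$, let $x_j$ and $y_j$ be the words read and written in the transducer run followed by reader $j$. Its successive windows spell $\#x_j$, and its writers spell $y_j$ from left to right.

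*Step 2: for $j\le n$, reader $j$ is active when marker $j$ fires.*

At that moment $\text{body}\cdot\langle m_j\rangle$ refuses $m_j$. So the body of level $j$ refuses $m_j$ and is not nullable. It therefore contains an active reader.

Level $j+2$ is not open, because its marker could consume $m_j$ whether or not it has fired. So no reader of level $j+2$ or deeper is present. An active reader of level $j+1$ could also consume $m_j$. Only reader $j$ remains.

*Step 3: $y_{j+1}\sqsubseteq\#x_j$ for $j\le n$.*

Once a writer of level $j+1$ has fired, the body of level $j$ contains a cell forbidding $m_j$ for as long as level $j$ is open. This cell is first the fired writer, and later the remnant of level $j+1$. By Step 1, marker $j$ must therefore fire before every writer of level $j+1$.

By Step 2, reader $j$ is then no longer asleep when these writers fire. It lies to their left, and once stopped it forbids all of $M^{j+1}$. So each of them fires while reader $j$ is active and has that writer's letter as its window.

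The writers of a level fire in order of creation, since older ones lie to the left and an unfired writer can consume every event of its copy of $M$. Hence $y_{j+1}\preceq\#x_j$. No two adjacent letters of $y_{j+1}$ are equal, and the claim follows.

*Step 4: $d_{i_n}\cdots d_{i_1}\sqsubseteq\#x_{n+1}$.*

When a source fires, follow the inner parts from its level inwards. All of them lie to its left, and they end in a generator, a remnant, or the open bottom level. The first two forbid all of $M^\downarrow$. So the bottom is open, and the letter of the source is the window of the bottom reader.

While the bottom is open, all sources are present. They spell $d_{i_n}\cdots d_{i_1}$ from left to right, and they fire in that order for the same reason as the writers. The claim follows as in Step 3.

*Step 5: $i_1\cdots i_n$ is a solution.*

Reader 0 starts in $\bot$, so $x_0=\lambda$. Step 3 then gives $\pi(y_1)=\lambda$. For $1\le j\le n$, Step 3 and (2) give
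$$\pi(y_{j+1})\sqsubseteq\pi(x_j)\sqsubseteq v_{i_j}\pi(y_j).$$
Together with Step 4, and with (2) for the bottom reader, this yields
$$u_{i_n}\cdots u_{i_1}\sqsubseteq\pi(x_{n+1})\sqsubseteq\pi(y_{n+1})\sqsubseteq v_{i_n}\cdots v_{i_1}.$$
The same argument with $\pi'$ gives the opposite embedding. So the two words are equal.

**Completeness.** Let $i_1\cdots i_n$ be a solution. Put $y_{n+1}=d_{i_n}\cdots d_{i_1}$, a word that the transducer copies unchanged from state $(\lambda,\lambda)$. For $j=n,\dots,1$, let $y_j$ be its output on $y_{j+1}$ from state $(v_{i_j},u_{i_j})$. By the equality case of (2) and downward induction, these runs exist and
$$\pi(y_{j+1})=v_{i_j}\cdots v_{i_1},\qquad\pi'(y_{j+1})=u_{i_j}\cdots u_{i_1}\qquad(0\le j\le n).$$
In particular, $y_1=\lambda$.

Let $\mathrm{feed}^c(y)$ be obtained from $y$ by replacing each letter $a$ with $o_a\,a^c$. The trace begins with
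$$i_1\cdots i_n\ \ \mathit{last}\ \ m_{n+1}\ \ \mathrm{feed}^\downarrow(y_{n+1})\ \ \mathit{stop}.$$
Sleeping readers refuse all these events. The first $n+1$ events create the levels. The event $m_{n+1}$ reaches the bottom marker, because the bottom reader is active and refuses it. Each $o_a$ sets the window, and $a^\downarrow$ then reaches the leftmost unfired source.

The following invariant now holds for $j=n$:

- Levels $0,\dots,j+1$ are open, any deeper levels are closed, and all sources have fired.
- Levels $0,\dots,j$ have unparked sleeping readers, no writers, and unfired markers.
- Level $j+1$ has a stopped reader, a fired marker, and unfired writers spelling $y_{j+1}$.

For $j=n,\dots,0$, continue with
$$\mathit{park}^j\ \ \mathit{start}\ \ \mathit{resume}^j\ \ m_j\ \ \mathrm{feed}^{j+1}(y_{j+1})\ \ \mathit{stop}\ \ z_{j+1},$$
where $\mathit{park}$ and $\mathit{resume}$ are each repeated $j$ times.

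The first three factors activate reader $j$ and restore the outer readers. That reader refuses $m_j$. So does level $j+1$: its writers have not fired, and its marker, its operand $\langle m_{j+1}\rangle$ and any remnant inside it mention $m_{j+1}$ but not $m_j$. The body of level $j$ is not nullable, so $m_j$ reaches marker $j$.

During the feed, the new writers of level $j$ refuse all of $M^{j+1}$. Each letter therefore passes the window and fires the next writer of level $j+1$. Meanwhile reader $j$ creates writers spelling $y_j$.

After $\mathit{stop}$, all cells to the left of level $j+1$ refuse $z_{j+1}$. The left operand of $\mathit{Cl}$ in that level is nullable and also refuses $z_{j+1}$, so the level is closed. If $j>0$, the invariant now holds for $j-1$.

After the round $j=0$, level 0 has no writers, its reader has stopped and its marker has fired. The event $z_0$ closes it, and $z_1$ then leads to $\epsilon$. ∎

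### 4.5 Main Theorem

**Theorem 4.9.** The following hold for contractive terms without intersection and variables, over finite event universes.

1. For sequential terms, $\mathrm{Fin}(t)\ne\emptyset$ is decidable in polynomial time. A shortest finite trace has length at most exponential in a polynomial of the input size.
2. For parallel terms, with the event universe part of the input, deciding $\mathrm{Fin}(t)\neq\emptyset$ is $\mathbf F_{\omega^\omega}$-complete. For size $n$ and $k$ events, a shortest finite trace has length at most $F_{\omega^{2k+1}}(100(n+1)(k+1))$. No multiply recursive function of $n+k$ bounds this length.
3. There are a fixed event universe and a fixed plain term $T$ such that the set of prefixes of words in $\mathrm{Fin}(T)$ is $\Sigma^0_1$-complete. For plain terms over that universe, deciding $\mathrm{Fin}(t)\ne\emptyset$ is $\Sigma^0_1$-complete, and the length of a shortest finite trace has no computable bound.

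*Proof.* Item 1 follows from Lemma 4.1 and the polynomial translation of pushdown automata into context-free grammars.

For item 2, Lemma 4.2 gives hardness and Lemma 4.6 gives the length bound. This bound is at most $F_{\omega^\omega}(100(n+1)(k+1))$. Guessing and checking a trace takes time elementary in its length and in the input size, so the problem lies in $\mathbf F_{\omega^\omega}$. A multiply recursive length bound would make this hard problem multiply recursive, which is impossible.

For item 3, apply Lemma 4.8 to the system of Lemma 4.7. For each index word $\sigma$, the plain term $T/\sigma$ is defined and computable from $\sigma$. It has a finite trace iff $\sigma$ is a prefix of a solution. Both problems are recursively enumerable, by searching for a trace. A computable length bound would make the second one decidable. ∎

The last item also has a consequence for the full semantics, with infinite traces included.

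**Corollary 4.10.** Over the universe of Theorem 4.9(3), deciding $[\![t]\!]=[\![\Omega]\!]$ for plain terms $t$ is $\Pi^0_1$-complete. Hence no recursively enumerable proof system is sound and complete for equality of the semantics of plain terms.

*Proof.* We have $[\![\Omega]\!]=\mathcal E^\omega$. The equality therefore says that $t/u$ is defined and not nullable for every finite $u$, which is a $\Pi^0_1$ condition.

For hardness, let $U=\mathcal E\cdot U\vee\epsilon$. The term $t\mid U$ never refuses an event. By Lemma 3.2, it has a finite trace iff $t$ has one. Thus $[\![t\mid U]\!]=[\![\Omega]\!]$ iff $\mathrm{Fin}(t)=\emptyset$. ∎

## 5 Related Work

**Trace expressions and RML:** The closest work is [3], from which we take the calculus, its operational semantics and contractivity. The nondeterministic calculus is studied in [2], and RML and its implementation are described in [7]. We know of no earlier decidability or hardness result for the existence of finite traces in the intersection-free calculus with left-preferential shuffle.

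**Process algebras and grammars:** With ordinary operators, sequential, parallel and plain terms correspond to the process classes BPA, BPP and PA. Reachability is decidable even in the larger class of process rewrite systems [11]. It becomes undecidable with a shared finite control, and stays decidable if that control is acyclic apart from self-loops [9]. Plain terms have no shared control.

Priorities are known to add computational power. For example, priority guards allow a fragment of CCS with replication to encode register machines [4]. That calculus has synchronisation, whereas here the only priority comes from the position of an operand.

Left-forbidding grammars have a similar positional restriction, yet they generate only context-free languages [8]. In them a blocking nonterminal can be rewritten away first, while a nullable RML cell may keep blocking until the end of the trace.

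**Unreliable storage:** Lemma 4.2 relies on the lower bound of Chambart and Schnoebelen [6]. It also uses the familiar fact that reversing a lossy channel gives a channel with insertion errors, a model studied in [5].

Section 4.4 borrows an idea used by Schmitz and Zetzsche [16] for pushdown vector addition systems with resets: record a computation on a stack, and obtain exactness from two inexact simulations in opposite directions. What is specific to RML is the use of nullability to return a word from a recursive call.

**Length bounds:** Templates are a special case of the products used in [1] to describe downward-closed languages. Multiply recursive bounds for Higman's lemma appear in [15], and Proposition 2.2 is an instance of the ordinal method of [13]. Leroux, Praveen and Sutre [10] obtain hyper-Ackermannian bounds for nested sequences arising from pushdown vector addition systems. The additional ingredient of Lemma 4.6 is the annotation that lets one premise bound the work of its sibling.

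## 6 Conclusion

Left preference makes the next step of a monitor unique, but it makes static analysis much harder. Without intersection or variables, the existence of a finite trace goes from polynomial time to undecidable. It is hyper-Ackermann-complete when concatenation is restricted to prefixing and the events are part of the input.

A compositional semantics that captures exactly the traces of [3] therefore cannot come with a complete effective equational theory, even on plain terms. Moreover, for one fixed plain specification, no monitor can detect exactly when the last chance of successful termination has been lost.

Three questions remain open. We do not know whether equality of semantics is decidable for parallel terms. For parallel terms over a fixed number of events, our upper bound is multiply recursive and we have not matched it with a lower bound. Finally, we have not determined the least number of events needed for undecidability.
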